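\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{Coordinatewise Posterior Contraction Under the Beta Prime Prior in Sparse and Dense High-Dimensional Regression\thanks{Keywords and phrases: linear regression, oracle inequality, posterior contraction, shrinkage prior, supremum norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Ghosh showed that in sparse linear regression the normal-beta prime posterior contracts at near-minimax rates in $\ell_1$, $\ell_2$ and prediction loss. We strengthen this theorem in three ways. Under their design conditions, we bound the contraction rate in every seminorm from above and below. For sub-Gaussian random designs, we obtain the minimax $\ell_\infty$ rate $\sqrt{\log p/n}$ at all sparsity levels $s=o(n/\log p)$, whereas coherence-based posterior theory stops at $s\asymp\sqrt{n/\log p}$. Finally, for independent covariates with bounded densities, we remove the sparsity assumption. With a hyperparameter that does not depend on the signal, the posterior error in every coordinate is at most of order $\min\{|\beta_{0j}|,\tau\sqrt{\log p/n}\}$, up to a negligible term. Here $\tau^2$ is the noise variance plus the sum of squares of all but the $n/\log p$ largest coefficients. The dependence on $\tau$ is minimax optimal. The noise variance is unknown throughout, and no minimum signal strength is assumed.
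\end{abstract}

\section{Introduction}

\subsection{Background}
Suppose that we observe
\begin{equation}\label{model}
y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where $X=[X_1,\ldots,X_p]$ is an $n\times p$ matrix with $p\ge n$, and both $\beta$ and $\sigma^2$ are unknown. Bayesian treatments of this problem use either priors with point masses at zero (e.g., \cite{CSV,GVZ}) or continuous shrinkage priors (e.g., \cite{SL,BG}). The normal-beta prime (NBP) prior of Bai and Ghosh \cite{BG} is of the second kind. Their main theorem builds on Song and Liang \cite{SL}. It states that if the true vector $\beta_0$ has $s=o(n/\log p)$ nonzero entries, then the posterior contracts at rate $\sqrt{s\log p/n}$ in $\ell_2$, with corresponding rates for $\ell_1$ and prediction loss.

That theorem leaves two questions open. The first concerns individual coefficients, for which an $\ell_2$ bound may lose a factor $\sqrt s$. Castillo, Schmidt-Hieber and van der Vaart \cite{CSV} obtained the $\ell_\infty$ rate $\sqrt{\log p/n}$ for point-mass priors with known variance, provided that all correlations between columns are $O(1/s)$. As they note, this confines independent random covariates to $s\lesssim\sqrt{n/\log p}$ and excludes autoregressive covariates. Other coordinatewise results assume that all nonzero coefficients are large \cite{SL}, modify the prior or the posterior to remove bias \cite{Yang,CFL}, or take $p$ proportional to $n$ \cite{SS}. For point estimators of sparse vectors, the square-root barrier has been passed. See \cite{JM,BZ} for the LASSO with Gaussian designs, and \cite{CLTZ} for a sample-splitting method with independent sub-Gaussian covariates.

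The second question concerns dense models. A central motivation in \cite{BG} is that a prior should also work when $\beta_0$ is not sparse, but the evidence given there for dense models is numerical. In data streaming, specially constructed sketches recover an arbitrary vector with an $\ell_\infty$ error controlled by the $\ell_2$ norm of its small entries \cite{CCF}. It is natural to ask whether an ordinary posterior distribution can do the same.

In this paper we address both questions, without changing the form of the prior or the likelihood. We make the following contributions:
\begin{itemize}
\item For every design allowed in \cite{BG}, we identify the quantity that governs the worst-case contraction rate in any seminorm (Theorem \ref{T1}). The conclusions of \cite{BG} follow, for a wider range of hyperparameters.
\item For sub-Gaussian designs, which may be discrete and correlated, we prove the minimax $\ell_\infty$ rate for all $s=o(n/\log p)$ (Theorem \ref{T2}). For $s\gg\sqrt n$, we show that this cannot be deduced from any condition on $X$ alone (Proposition \ref{P2}).
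\item For independent sub-Gaussian covariates with bounded densities, we prove a coordinatewise oracle inequality with no sparsity assumption (Theorem \ref{T3}), together with a matching minimax lower bound (Proposition \ref{P3}).
\end{itemize}

\subsection{Notation}
We write $\|v\|_q$ for the $\ell_q$ norm, $\|v\|=\|v\|_2$, and $\|v\|_0$ for the number of nonzero entries. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere, and $v^{(k)}$ retains only the $k$ entries of largest magnitude. For a matrix $A$, $\|A\|$ is the spectral norm and $\|A\|_\infty$ is the largest $\ell_1$ norm of a row. The matrix $X_J$ consists of the columns in $J$, and $P_J$ is the projection onto their span. A subscript $-j$ removes coordinate $j$. A variable $Z$ is $\nu$-sub-Gaussian if $\E e^{tZ}\le e^{\nu^2t^2/2}$ for all $t$. The letter $C$ denotes a positive constant that depends only on the constants in our assumptions and may change between occurrences.

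\section{The NBP Model}
The NBP prior $\Pi$ takes $\sigma^2\sim\mathcal{IG}(c,d)$ and, independently for $j=1,\ldots,p$,
\begin{equation}\label{prior}
\beta_j\mid\omega_j^2,\sigma^2\sim\mathcal N(0,\sigma^2\omega_j^2),\qquad
\pi(\omega_j^2)=B_{a,b}\,(\omega_j^2)^{a-1}(1+\omega_j^2)^{-a-b},
\end{equation}
where $B_{a,b}=\Gamma(a+b)/\{\Gamma(a)\Gamma(b)\}$. We keep $b,c,d>0$ fixed and let $a$ depend on $p$. The ratios $\beta_j/\sigma$ are independent of each other and of $\sigma$. We denote their common even density by $g$.

\begin{proposition}\label{P1}
Let $0<a\le1/2$. On $(0,\infty)$, the functions $g(x)$ and $x^{1-2a}g(x)$ decrease, and $x^{1+2b}g(x)$ increases. Moreover, with $C$ depending only on $b$,
\[
g(x)\ge C^{-1}a(1+|x|)^{-1-2b},\qquad \int_{|x|>\eta}g(x)\,dx\le Ca\log(e/\eta)\quad(0<\eta\le1).
\]
\end{proposition}
\begin{proof}
As in \cite{BG}, we substitute $\zeta=x^2/(2\omega^2)$ to obtain
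\[
g(x)=2^b\pi^{-1/2}B_{a,b}\,|x|^{2a-1}\int_0^\infty\zeta^{b-1/2}e^{-\zeta}(x^2+2\zeta)^{-a-b}\,d\zeta .
\]
This gives the monotonicity claims. Since $B_{a,b}\asymp a$, it also gives $g(1)\ge a/C$, and hence the lower bound. By Chebyshev's inequality given $\omega^2=w$, the tail mass is at most
\[
B_{a,b}\int_0^\infty\min(1,w/\eta^2)\,w^{-1}(1+w)^{-b}\,dw\le B_{a,b}\{1+2\log(1/\eta)+1/b\}.\qedhere
\]
\end{proof}

Thus, for small $a$, almost all the prior mass lies in a polynomially small interval. We therefore define the model selected by $(\beta,\sigma)$ as
\[
S=\{j:|\beta_j/\sigma|>\eta\},\qquad \eta=p^{-4}.
\]
This threshold is smaller than the one in \cite{BG}, so a bound on $|S|$ also bounds the generalized dimensionality used there.

\section{Posterior Contraction Rates for Sparse Models}

\subsection{Preliminaries}
Let the data follow (\ref{model}) with parameters $(\beta_0,\sigma_0^2)$, where $\sigma_0$ is fixed, and let $\E_0$ be expectation over the data. We say that a statement holds \emph{with high probability} (w.h.p.) if
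\[
\E_0\,\Pi(\text{the statement fails}\mid y,X)=O(p^{-2}).
\]
Since $p\ge n$, this bound is summable, so the posterior probability of failure also tends to zero almost surely. All our bounds are uniform over the designs and vectors $\beta_0$ that satisfy the stated conditions.

\subsubsection*{Regularity conditions}
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $\max_j\|X_j\|^2\le\Lambda n$ for a constant $\Lambda$.
\item $p\ge n$ and $\log p=o(n)$.
\item $\lambda_{\min}(X_J^\top X_J)\ge nt_0$ whenever $|J|\le\bar p$, where $t_0>0$ is fixed and $\bar p/s\to\infty$.
\item $\|\beta_0\|_0\le s$, where $1\le s=o(n/\log p)$.
\item $\|\beta_0\|_\infty\le\sigma_0p^L$ for a constant $L\ge1$.
\item $p^{-K}\le a\le p^{-1-u}$ for constants $K,u>0$.
\end{enumerate}
Conditions (A1)--(A5) are implied by the assumptions of \cite[Theorem 3.1]{BG}. That theorem also requires $b>1$ and $a\lesssim p^{-3-u}$. It does not state a lower bound on $a$, but its proof uses $\log(1/a)=O(\log p)$. Some such bound is needed, because for fixed data the posterior collapses to zero as $a\to0$.

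\subsection{Contraction in Every Seminorm for Fixed Designs}
For a seminorm $\|\cdot\|_\star$ on $\R^p$ and $k\le\bar p$, define
\[
\mathcal H_k=\{v:\|v\|_0\le k,\ \|X^\top Xv\|_\infty\le n\},\qquad \kappa_\star(k)=\max_{v\in\mathcal H_k}\|v\|_\star .
\]
The constraint is that of the Dantzig selector \cite{CT}, and $1/\kappa_\star$ is a sparse analogue of the cone invertibility factors of Ye and Zhang \cite{YZ}. Under (A3), every $v\in\mathcal H_k$ satisfies
\begin{equation}\label{Hk}
t_0\|v\|^2\le\|Xv\|^2/n\le\|v\|_1\le\sqrt k\,\|v\|.
\end{equation}
In particular, $\mathcal H_k$ is compact.

\begin{theorem}\label{T1}
Assume (A1)--(A6). There are constants $M,C,c_0>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item With high probability, $|S|\le Ms$, $\sigma\le2\sigma_0$, and, simultaneously for all seminorms,
\[
\|\beta-\beta_0\|_\star\le C\sigma_0\,\kappa_\star(Ms)\sqrt{\log p/n}.
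\]
\item For every seminorm there is a $\beta_0$ satisfying (A4) and (A5) for which
\[
\E_0\,\Pi\Big(\|\beta-\beta_0\|_\star\ge\tfrac12c_0\sigma_0\,\kappa_\star(s)\sqrt{\log p/n}\ \Big|\ y,X\Big)\to1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

The two bounds agree up to constants and the factor $M$ in the sparsity index. By (\ref{Hk}), part (a) gives the $\ell_2$, $\ell_1$ and prediction rates $\sqrt{s\log p/n}$, $s\sqrt{\log p/n}$ and $\sqrt{s\log p}$. Together with $|S|\le Ms$, these are the four conclusions of \cite[Theorem 3.1]{BG}. For the $\ell_\infty$ norm we have $\kappa_\infty(k)\le\max_{|J|\le k}\|n(X_J^\top X_J)^{-1}\|_\infty$. This is bounded when all correlations are below a small multiple of $1/k$, which is the setting of \cite{CSV}. However, $\kappa_\infty$ is unbounded for typical designs once $s\gg\sqrt n$.

\begin{proposition}\label{P2}
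Let $X$ consist of independent random signs, let $p\ge n$, and let $s\to\infty$ with $s=o(n/\log p)$. Then $\kappa_\infty(s)\ge s/(4\sqrt n)$ with probability tending to one.
\end{proposition}
\begin{proof}See Appendix \ref{app}.\end{proof}

A related property of inverse Gram matrices underlies the lower bounds of Chen, Li, Tian and Zhu \cite{CLTZ}.

\subsection{Minimax Contraction in the Supremum Norm for Random Designs}
Theorem \ref{T1}(b) and Proposition \ref{P2} show that, when $s\gg\sqrt n$, a typical sign matrix has an unfavorable $\beta_0$ at which the rate $\sqrt{\log p/n}$ fails. This $\beta_0$ is chosen after seeing $X$. We now show that the rate holds for every $\beta_0$ fixed in advance, under the following condition.
\begin{enumerate}[label=(B\arabic*)]
\item $X=ZA$, where $Z$ is an $n\times p$ matrix independent of $\epsilon$. Its entries are independent and $\nu$-sub-Gaussian, with mean zero and variance one. The $p\times p$ matrix $A$ is nonrandom, and the eigenvalues of $A^\top A$ lie in $[1/\Lambda,\Lambda]$.
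\end{enumerate}

\begin{theorem}\label{T2}
Assume (B1), (A2) and (A4)--(A6), with $\beta_0$ nonrandom. Then, with high probability,
\[
\|\beta-\beta_0\|_\infty\le C\sigma_0\,\|A^{-1}\|_\infty\|A^{-\top}\|_\infty\sqrt{\log p/n}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

The matrix $A$ is not used by the prior. The factor involving it equals one for independent covariates. It is bounded for first-order autoregressive covariates, since $A^{-1}$ is then bidiagonal. This covers the correlations $0.5^{|i-j|}$ simulated in \cite{BG}, and bounded innovations give bounded covariates, as their theory requires. The resulting guarantee for each coefficient improves on the $\ell_2$ bound by the factor $\sqrt s$.

The leave-one-column-out analysis of the LASSO in \cite{JM} uses convexity and Gaussian covariates, and we have neither. Instead, we restrict one linear functional of $\beta$ to a cell of a fine grid and absorb the corresponding column of $Z$ into the noise. The union bound over cells is in the spirit of description-length arguments in adaptive data analysis \cite{Dwork}.

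\section{Posterior Contraction Without Sparsity}
We now drop (A4). For an arbitrary $\beta_0$, put
\[
\tau_k^2=\sigma_0^2+\|\beta_0-\beta_0^{(k)}\|^2,\qquad \tau=\tau_{\lfloor n/\log p\rfloor}.
\]
Thus $\tau$ is the noise level when all but the $n/\log p$ largest effects are counted as noise. We assume the following.
\begin{enumerate}[label=(B\arabic*),start=2]
\item Condition (B1) holds with $A=I_p$, and the entries of $X$ have densities bounded by $\nu$.
\end{enumerate}
Uniform and Gaussian covariates are examples, and the entries need not be identically distributed.

\begin{theorem}\label{T3}
Assume (B2), (A2) and (A5), with $\beta_0$ nonrandom. There is a constant $K_0$, depending only on $(b,L,\nu)$, such that the following holds whenever $p^{-K}\le a\le p^{-K_0}$ for a constant $K$. Write $\lambda=\sigma\sqrt{2\log(1/a)/n}$. With high probability,
\begin{equation}\label{threshold}
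\sigma\le C\tau,\qquad\|\beta-\beta_0\|_\infty\le2\lambda,\qquad S\subset\{j:|\beta_{0j}|>\lambda/2\}.
\end{equation}
In particular, with high probability,
\begin{equation}\label{oracle}
|\beta_j-\beta_{0j}|\le\min\Big\{4|\beta_{0j}|,\ C\tau\sqrt{\frac{\log p}{n}}\Big\}+C\tau p^{-4}\qquad\text{for all }j=1,\ldots,p.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app}.\end{proof}

Inequality (\ref{oracle}) is a coordinatewise form of the ideal thresholding bound of Donoho and Johnstone \cite{DJ}, at a noise level that the posterior learns. It yields an oracle inequality in every $\ell_q$ norm. If $\|\beta_0\|_0\le s\le n/\log p$, then $\tau=\sigma_0$, the rate is $s^{1/q}\sqrt{\log p/n}$ for all $1\le q\le\infty$, and $S$ contains no false positives.

Now add $\pm\sigma_0/\sqrt p$ to every entry of such a vector. The result is dense, and the theorem of \cite{BG} no longer applies. Yet $\tau\le\sqrt2\sigma_0$, so every coefficient is still recovered at rate $\sqrt{\log p/n}$. Our last result shows that no procedure can improve the dependence on $\tau$.

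\begin{proposition}\label{P3}
Assume (B2), (A2) and $p/n\to\infty$. For $0\le D\le\sigma_0p^L$, let $\Theta(D)$ be the set of $\beta_0$ that satisfy (A5) and $\|\beta_0-\beta_0^{(1)}\|\le D$. Then, for large $n$,
\[
\inf_{\widehat\beta}\sup_{\beta_0\in\Theta(D)}\mathbb P_0\Big(\|\widehat\beta-\beta_0\|_\infty\ge\tfrac18\sqrt{(\sigma_0^2+D^2)\log p/n}\Big)\ge\tfrac12 .
\]
\end{proposition}
\begin{proof}See Appendix \ref{app}.\end{proof}

For $D=0$ the proof uses only a bound on the column norms. It therefore also shows that the order $\sqrt{\log p/n}$ in Theorem \ref{T2} is optimal.

\section{Concluding Remarks and Future Work}
We have shown that the NBP posterior recovers individual coefficients at the minimax rate throughout the sparsity range of \cite{BG}. For independent covariates, it continues to do so when the truth is dense.

Some restrictions remain. Theorem \ref{T3} uses independence of the covariates in an essential way, and we have not made $K_0$ explicit. For finite $q$, our $\ell_q$ rates contain $\log p$, whereas point-mass priors can attain $\log(p/s)$ in $\ell_2$ \cite{GVZ}. The two orders differ only when $s=p^{1-o(1)}$. Finally, our hyperparameters are deterministic. We do not treat the marginal maximum likelihood estimates of $(a,b)$ proposed in \cite{BG}.

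\appendix
\section{Proofs of Main Theorems}\label{app}

We first record three known results. They follow from \cite[Theorem 4.6.1]{V}, \cite[Theorem 2.8.1]{V} and \cite[Theorem 1.2]{RV}, respectively.

\begin{proposition}\label{known}
\begin{enumerate}[label=(\roman*)]
\item Let $G$ have $n$ rows and independent $\nu$-sub-Gaussian entries with mean zero and variance one. Let $V$ be a fixed subspace of dimension $k$, let $t\ge0$, and put $\Delta=\sqrt{(k+t)/n}$. With probability at least $1-2e^{-t}$,
\[
\big|\,\|Gx\|^2/n-\|x\|^2\big|\le C_\nu(\Delta+\Delta^2)\|x\|^2\quad\text{for all }x\in V.
\]
\item If $Y_1,\ldots,Y_n$ are independent with sub-exponential norms at most $B$, then $\Pr\{\sum_i(Y_i-\E Y_i)>tn\}\le2e^{-t^2n/C_B}$ for $0<t\le1$.
\item If independent variables $Z_i$ have densities bounded by $\nu$, then $\sum_ix_iZ_i$ has a density bounded by $\sqrt2\nu/\|x\|$.
\end{enumerate}
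\end{proposition}

Rescaling $y$ changes only the constant $d$, so we take $\sigma_0=1$. Throughout, $n$ is sufficiently large. Let $\PP$ be the joint law of the data and one posterior draw, so that ``w.h.p.''\ means with $\PP$-probability $1-O(p^{-2})$. Write
\[
h=\beta-\beta_0,\qquad r=y-X\beta,\qquad f_{\beta,\sigma}=\sigma^{-n}e^{-\|r\|^2/(2\sigma^2)},\qquad m=\int f_{\beta,\sigma}\,d\Pi .
\]
Let $\Pi_\sigma$ be the prior of $\beta$ given $\sigma$, and let $\varpi=\int_{|x|>\eta}g$. Proposition \ref{P1} and (A6) give
\begin{equation}\label{size}
\varpi\le\min(ap,\ p^{-1-u/2}),\qquad \Pi(|S|\ge l)\le(p\varpi)^l .
\end{equation}
Since $x^{1-2a}g(x)$ decreases, we also have, as measures,
\begin{equation}\label{mono}
\Pi_\sigma\le(\sigma'/\sigma)^{2ap}\,\Pi_{\sigma'}\le2\Pi_{\sigma'}\qquad\text{if }1\le\sigma'/\sigma\le p^{L+3}.
\end{equation}
Define $I(N,z)=\int e^{-N(x-z)^2/2}g(x)\,dx\le1$. Given the data and $(\beta_{-j},\sigma)$, the posterior density of $x=\beta_j/\sigma$ is
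\begin{equation}\label{cond}
\frac{e^{-N_j(x-z_j)^2/2}g(x)}{I(N_j,z_j)},\qquad N_j=\|X_j\|^2,\qquad z_j=\frac{X_j^\top(y-X_{-j}\beta_{-j})}{\sigma N_j}.
\end{equation}
The next two lemmas are used repeatedly.

\begin{lemma}\label{L1}
There is $C_0=C_0(b,L)$ such that, for $1\le N\le p^2$ and $|z|\le p^{L+2}$,
\[
I(N,z)\ge(1-1/p)e^{-Nz^2/2},\qquad I(N,z)\ge N^{-1/2}g(|z|+N^{-1/2})\ge ap^{-C_0}.
\]
\end{lemma}
\begin{proof}
By symmetry and $\cosh\ge1$, the interval $|x|\le\eta$ contributes at least $(1-\varpi)e^{-N\eta^2/2}e^{-Nz^2/2}$. This proves the first bound. For the second, integrate over $|x-z|\le N^{-1/2}$ and apply Proposition \ref{P1}.
\end{proof}

\begin{lemma}\label{L2}
For any $X$ and $y$, with posterior probability at least $1-e^{-n/C}$, we have $\sigma\ge1/p$ and $\|r\|\le3\sigma\sqrt n$.
\end{lemma}
\begin{proof}
Condition on $\Omega=\mathrm{diag}(\omega_j^2)$. Put $V=(X^\top X+\Omega^{-1})^{-1}$, $\widehat\beta=VX^\top y$ and $Q=\|y-X\widehat\beta\|^2+\widehat\beta^\top\Omega^{-1}\widehat\beta$. By conjugacy, $(Q+2d)/\sigma^2\sim\chi^2_{n+2c}$ and $\beta\mid\sigma\sim\mathcal N(\widehat\beta,\sigma^2V)$. Also $XVX^\top\preceq I_n$. Hence, with the stated probability, both $Q+2d$ and $\|X(\beta-\widehat\beta)\|^2$ are at most $2n\sigma^2$. Then $\sigma^2\ge d/n\ge p^{-2}$ and $\|r\|\le2\sigma\sqrt{2n}$.
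\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
We first bound $|S|$ and the prediction error by a prior mass argument, following \cite{GGV,SL}. W.h.p., $|\|\epsilon\|^2/n-1|\le C\sqrt{\log p/n}$, and we work on this event. The set $\{1\le\sigma\le1+1/n,\ \|h\|_\infty\le\eta\sigma\}$ has prior mass at least
\[
(Cn)^{-1}(1-\varpi)^p\{2\eta g(p^L+1)\}^s\ge p^{-Cs}.
\]
On this set $\|r\|/\sigma\le\|\epsilon\|+p^{-2}$, so $f_{\beta,\sigma}\ge e^{-2}f_{\beta_0,1}$. Thus $m\ge p^{-C_1s}f_{\beta_0,1}$ for some $C_1$. It follows that $f_{\beta,\sigma}\ge p^{-(C_1+2)s}f_{\beta_0,1}$ w.h.p. Since $\E_0(f_{\beta,\sigma}/f_{\beta_0,1})=1$, Fubini's theorem and (\ref{size}) also give
\[
\PP\{|S|\ge(M-1)s\}\le p^{C_1s-u(M-1)s/2}+O(p^{-2}),
\]
which is $O(p^{-2})$ for a large integer $M$.

Put $\tilde h=\beta_S-\beta_0$, so that $\|\tilde h\|_0\le Ms$, and let $W=\|\epsilon-X\tilde h\|^2$. A union bound over chi-square tails shows that, w.h.p.,
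\begin{equation}\label{proj}
\max_{|J|\le Ms}\|P_J\epsilon\|^2\le Cs\log p,\qquad\text{and hence}\qquad W\ge\|\epsilon\|^2+\tfrac12\|X\tilde h\|^2-Cs\log p .
\end{equation}
Since $\|X(h-\tilde h)\|\le p^{-2}\sigma$, Lemma \ref{L2} gives $\|r\|^2\ge W-\sigma^2$. With $\psi(x)=x-1-\log x\ge0$, we obtain
\[
\psi\Big(\frac W{n\sigma^2}\Big)+\log\frac W{\|\epsilon\|^2}\le\frac2n\log\frac{f_{\beta_0,1}}{f_{\beta,\sigma}}+\psi\Big(\frac{\|\epsilon\|^2}n\Big)+\frac1n\le\frac{Cs\log p}n .
\]
Therefore $W\le\|\epsilon\|^2+Cs\log p$. By (\ref{proj}), $\|X\tilde h\|^2\le Cs\log p$ and $W/n=1+o(1)$. The last display then gives $\sigma=1+o(1)$, and (A3) gives $\|h\|=o(1)$.

We now use (\ref{cond}). We have $X_j^\top r=\sigma N_j(z_j-\beta_j/\sigma)$ and $nt_0\le N_j\le\Lambda n$. The preceding bounds imply $\max_j|z_j|\le p^{L+2}$ w.h.p. Whenever $|z_j|\le p^{L+2}$, Lemma \ref{L1} bounds the conditional probability of $\sqrt{N_j}\,|\beta_j/\sigma-z_j|>t$ by $p^{K+C_0}e^{-t^2/2}$. Taking $t=C\sqrt{\log p}$ and summing over $j$ yields $\|X^\top r\|_\infty\le C\sqrt{n\log p}$ w.h.p. The same bound holds for $X^\top\epsilon$, so
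\begin{equation}\label{dantzig}
\|X^\top Xh\|_\infty\le C\sqrt{n\log p}.
\end{equation}
As $\|h-\tilde h\|_1\le2p^{-3}$, it follows that $\tilde h\in C\sqrt{\log p/n}\;\mathcal H_{Ms}$. Finally, each coordinate vector divided by $\Lambda$ lies in $\mathcal H_1$. Hence
\begin{equation}\label{rem}
\|h-\tilde h\|_\star=\|\beta_{S^c}\|_\star\le2\Lambda p^{-3}\kappa_\star(1),
\end{equation}
and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Let $v\in\mathcal H_s$ attain $\kappa_\star(s)$, and take $\beta_0=c_0\sqrt{\log p/n}\,v$ with $c_0\le1$. By (\ref{Hk}), condition (A5) holds and $\|X\beta_0\|^2=o(n)$. In view of part (a) and (\ref{rem}), it suffices to prove that $\PP(1\le|S|\le Ms)\to0$.

Fix $J$ with $1\le|J|\le Ms$. By (A3) and the definition of $\mathcal H_s$,
\begin{equation}\label{noncentral}
\|P_JX\beta_0\|^2\le\|X_J^\top X\beta_0\|^2/(nt_0)\le c_0^2|J|\log p/t_0 .
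\end{equation}
Because $\|X\beta_{S^c}\|\le p^{-2}\sigma$, we have
\begin{align*}
\|r\|^2/\sigma^2&\ge(1-p^{-2})\|(I_n-P_J)y\|^2/\sigma^2-1&&\text{on }\{S=J\},\\
\|r\|^2/\sigma^2&\le(1+p^{-2})\|y\|^2/\sigma^2+1&&\text{on }\{S=\emptyset\}.
\end{align*}
Under the prior, $S$ is independent of $\sigma$, $\Pi(S=\emptyset)\ge1/2$, and $\int\sigma^{-n}e^{-w/(2\sigma^2)}d\Pi$ is proportional to $(w+2d)^{-n/2-c}$. Comparing the two sets therefore gives
\[
\Pi(S=J\mid y,X)\le C\varpi^{|J|}\big(1-\|P_Jy\|^2/\|y\|^2\big)^{-n/2-c}.
\]
Choose $0<\alpha<\alpha'<1$ with $\alpha(1+u/2)>1$. By (\ref{proj}), there is an event of probability tending to one on which $\|y\|^2=n+o(n)$ and $\max_{|J|\le Ms}\|P_Jy\|^2=o(n)$. A probability is at most its $\alpha$th power, so on this event
\[
\Pi(S=J\mid y,X)\le C\varpi^{\alpha|J|}e^{\alpha'\|P_Jy\|^2/2}.
\]
By (\ref{noncentral}) and the noncentral chi-square moment generating function, the expected sum of the right side over $J$ is at most
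\[
C\sum_{l\ge1}\Big\{(1-\alpha')^{-1/2}\,p^{\,1-\alpha(1+u/2)+c_0^2/\{2t_0(1-\alpha')\}}\Big\}^l .
\]
This tends to zero when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $\rho_j=X_1^\top X_j/n$. Set $v_1=\sum_{j=2}^s|\rho_j|$, $v_j=-\mathrm{sgn}(\rho_j)$ for $2\le j\le s$, and $v_j=0$ otherwise. Then $Xv=\sum_{j=2}^sv_j(X_j-\rho_jX_1)$ is orthogonal to $X_1$. For $l\ge2$, let $w_l$ be this sum with the term $j=l$, if present, omitted. It is independent of $X_l$. It is also a projection of $\sum_{j\ne1,l}v_jX_j$, so Proposition \ref{known}(i) gives $\max_l\|w_l\|^2\le2ns$ w.h.p. By Hoeffding's inequality, $\max_l|X_l^\top w_l|\le C\sqrt{ns\log p}=o(n)$ w.h.p. The omitted term contributes at most $n$ to $|X_l^\top Xv|$. Thus $v/2\in\mathcal H_s$.

The variables $\sqrt n|\rho_j|$, $j\ge2$, are independent, with second moment one and fourth moment at most three. Their means are therefore at least $1/\sqrt3$. By Chebyshev's inequality, $v_1\ge s/(2\sqrt n)$ with probability tending to one.
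\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Proposition \ref{known}(i) and union bounds, the following hold w.h.p. First, $\|[\epsilon,Z]\|\le p$. Second, $n/2\le\|Z_j\|^2\le2n$ for all $j$. Third, $X$ satisfies (A1) and (A3) with constants $2\Lambda$ and $1/(2\Lambda)$ and with $\bar p=\lfloor n/(C\log p)\rfloor$. Put $\vartheta=Ah$. Theorem \ref{T1}(a) and (\ref{dantzig}), applied conditionally on $X$, give w.h.p.
\begin{equation}\label{global}
\|Z\vartheta\|+\sqrt n\|\vartheta\|\le C\sqrt{s\log p},\qquad\|Z^\top Z\vartheta\|_\infty\le C\|A^{-\top}\|_\infty\sqrt{n\log p}.
\end{equation}

Fix $j$ and write $v=Z_{-j}\vartheta_{-j}$, so that $r=\epsilon-\vartheta_jZ_j-v$. For $t\in p^{-5}\mathbb Z\cap[-1,1]$, define the nonrandom cell
\[
\mathcal K_t=\{(\beta,\sigma):\|\vartheta\|\le1,\ \sigma\ge1/p,\ t\le\vartheta_j<t+p^{-5}\}.
\]
We discard cells of prior mass zero. For $e\in\R^n$, let $Q_t^e$ be the probability measure on $\mathcal K_t$ proportional to $\sigma^{-n}\exp\{-\|e-v\|^2/(2\sigma^2)\}\,d\Pi$. It depends only on $e$ and $Z_{-j}$. If $\|[\epsilon,Z]\|\le p$, replacing $\vartheta_j$ by $t$ changes $\|r\|^2/(2\sigma^2)$ by at most one on $\mathcal K_t$. Consequently, for any set $F$, even one that depends on the data,
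\begin{equation}\label{freeze}
\Pi(F\cap\mathcal K_t\mid y,X)\le\exp(2)\,Q_t^{\epsilon-tZ_j}(F).
\end{equation}

Take $F_t=\{|Z_j^\top v|>x_t\|v\|\}$, where $x_t^2=4\nu^2(nt^2+9\log p)$. The measure $Q_t^\epsilon$ and the map $\beta\mapsto v$ do not involve $Z_j$. Hence $\E_0Q_t^\epsilon(F_t)\le2e^{-x_t^2/(2\nu^2)}$. Given $Z$, the likelihood ratio of the law of $\epsilon-tZ_j$ to that of $\epsilon$ has second moment $e^{t^2\|Z_j\|^2}$. The Cauchy--Schwarz inequality now gives
\[
\E_0\big[Q_t^{\epsilon-tZ_j}(F_t)\,1\{\|Z_j\|^2\le2n\}\big]\le e^{nt^2}\{\E_0Q_t^\epsilon(F_t)\}^{1/2}\le\sqrt2\,p^{-9}.
\]
We sum (\ref{freeze}) over the at most $3p^6$ pairs $(j,t)$. By (\ref{global}) and Lemma \ref{L2}, the draw lies in the union of the cells w.h.p. Thus, w.h.p., for every $j$,
\[
|Z_j^\top v|\le C\|v\|\big(\sqrt n|\vartheta_j|+\sqrt{\log p}\big).
\]
By (\ref{global}), $\|v\|\le C\sqrt{s\log p}=o(\sqrt n)$. Since $\|Z_j\|^2\vartheta_j=(Z^\top Z\vartheta)_j-Z_j^\top v$ and $\|A^{-\top}\|_\infty\ge\Lambda^{-1/2}$, we obtain
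\[
\tfrac12n|\vartheta_j|\le C\|A^{-\top}\|_\infty\sqrt{n\log p}+o(n)|\vartheta_j|
\]
uniformly in $j$. Absorb the last term on the left and use $\|h\|_\infty\le\|A^{-1}\|_\infty\|\vartheta\|_\infty$.
\end{proof}

We need two more lemmas for Theorem \ref{T3}. Write
\[
\phi=\log(1/a),\qquad\delta=1/K_0,\qquad\text{so that}\qquad\log p\le\delta\phi\quad\text{and}\quad\phi=o(n).
\]
\emph{From here to the end of the proof of Theorem \ref{T3}, constants denoted by $C$ or $C_i$ depend only on $(b,L,\nu)$.} A constant that may also depend on $K$ is denoted by $C_K$.

The first lemma compares the variance $\sigma^2$ with the two variances $\sigma^2/(1\pm\alpha)$. Its role is to show that the posterior avoids values of $\sigma$ at which many coefficients are on the verge of being selected.

\begin{lemma}\label{L3}
Fix $0<\alpha\le1/2$, and let $K_0$ be sufficiently large in terms of $(\alpha,b,L)$. For $|z|\le p^{L+1}$, put $w=nz^2/2$, $\bar z=z1\{w>\phi\}$, and $P=\{I(n,z\sqrt{1+\alpha})\,I(n,z\sqrt{1-\alpha})\}^{1/2}$. Then
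\[
\int\exp\Big\{-\frac n2(x-z)^2+\frac{\alpha n}{16}(x-\bar z)^2\Big\}g(x)\,dx\le
\begin{cases}(1+3/p)P,&w\le\phi,\\ CP,&w>\phi.\end{cases}
\]
\end{lemma}
\begin{proof}
Applying the bounds of Lemma \ref{L1} to the two factors of $P$ gives
\begin{equation}\label{Plow}
P\ge(1-1/p)e^{-w},\qquad P\ge p^{-C}e^{-\phi/2-(1-\alpha)w/2},\qquad P\ge ap^{-C_0}.
\end{equation}

Suppose that $w\le\phi$, so that $|z|\le1$. On $|x|\le\eta$ the exponent is at most $-w+p^{-2}$, and this region contributes at most $(1+2/p)P$. Since $x^2\le2(x-z)^2+2z^2$, the exponent is everywhere at most $\alpha w/4$. The region $|x|>\eta$ thus contributes at most $pe^{-\phi+\alpha\phi/4}$. This is at most $P/p$, because the second bound in (\ref{Plow}) gives $P\ge p^{-C}e^{-\phi+\alpha\phi/2}$.

Suppose that $w>\phi$. The exponent is now $-(1-\alpha/8)n(x-z)^2/2$, and Lemma \ref{L1} gives $P\ge n^{-1/2}g(2z)$. The region $|x|\ge|z|/2$ contributes at most $Cn^{-1/2}g(z/2)\le CP$, since $x^{1+2b}g(x)$ increases. The region $\eta<|x|<|z|/2$ contributes at most $\varpi e^{-w/5}\le ap^{-C_0}\le P$. Finally, $\eta/|z|\to0$ uniformly, so the region $|x|\le\eta$ contributes at most $e^{-w+\alpha w/4}$. This is at most $P$, because (\ref{Plow}) gives $P\ge p^{-C}e^{-w+\alpha w/2}$.
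\end{proof}

Let $\bar\beta_\sigma$ be the vector with entries $\beta_{0j}1\{n\beta_{0j}^2>2\sigma^2\phi\}$. It is always one of the nonrandom vectors $\beta_0^{(0)},\ldots,\beta_0^{(p)}$.

\begin{lemma}\label{L4}
Under the assumptions of Theorem \ref{T3}, fix $0<\gamma\le1$, and let $K_0$ be sufficiently large in terms of $(\gamma,b,L,\nu)$. Then, w.h.p.,
\[
\sigma\le C_K\tau,\qquad\|h\|\le4\sigma,\qquad\|\beta-\bar\beta_\sigma\|\le\gamma\sigma,\qquad\|X(\beta-\bar\beta_\sigma)\|\le2\gamma\sigma\sqrt n .
\]
\end{lemma}
\begin{proof}
Put $G=[\epsilon,X]$, $\theta(\beta)=(1,-h)$ and $T=\|\theta(\beta)\|\ge1$. Then $r=G\theta(\beta)$ and $\E_0\|r\|^2=nT^2$ for fixed $\beta$. Define the nonrandom quantities
\[
\tilde f_{\beta,\sigma}=\sigma^{-n}e^{-nT^2/(2\sigma^2)},\qquad
\tilde m(\sigma)=\int\tilde f_{\beta,\sigma}\,d\Pi_\sigma=\sigma^{-n}e^{-n/(2\sigma^2)}\prod_{j=1}^pI(n,\beta_{0j}/\sigma).
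\]
The probability measure $d\tilde\Pi_\sigma=\tilde f_{\beta,\sigma}\,d\Pi_\sigma/\tilde m(\sigma)$ is a product measure. The function $\tilde m$ is continuous and vanishes at zero and infinity, so it attains its maximum $m_*$ at some $\sigma_*$.

\emph{Step 1: the marginal likelihood.} We apply the second bound of Lemma \ref{L1} to the $k$ largest coefficients and the first bound to the rest. This gives
\begin{equation}\label{mstar}
m_*\ge\tilde m(\tau_k)\ge\tfrac14(ap^{-C_0})^k\tau_k^{-n}e^{-n/2},\qquad0\le k\le p.
\end{equation}
Since $\tau_0\le2p^{L+1/2}$, we have $\sigma_*^{-n}\ge m_*\ge p^{-(L+1)n}$. By (\ref{mono}) and Jensen's inequality,
\[
m_*\ge\tilde m(2\sigma_*)\ge2^{-n-1}m_*\exp\Big(\frac{3n}{8\sigma_*^2}\int T^2\,d\tilde\Pi_{\sigma_*}\Big).
\]
Hence $\int T^2d\tilde\Pi_{\sigma_*}\le4\sigma_*^2$, and $1/2\le\sigma_*\le p^{L+1}$. The variables $Y_i=\sigma_*^{-2}\int(G\theta(\beta))_i^2\,d\tilde\Pi_{\sigma_*}$ are independent. By the triangle inequality, their sub-exponential norms are at most $C$. Jensen's inequality and Proposition \ref{known}(ii) give, w.h.p.,
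\[
\int f_{\beta,\sigma_*}\,d\Pi_{\sigma_*}\ge m_*\exp\Big\{-\frac12\sum_i(Y_i-\E_0Y_i)\Big\}\ge m_*e^{-\delta n/2}.
\]
For $\sigma_*\le\sigma\le(1+1/n)\sigma_*$ we have $f_{\beta,\sigma}\ge f_{\beta,\sigma_*}/e$ and $\Pi_\sigma\ge\Pi_{\sigma_*}/2$. This interval has prior mass $e^{-O(\log p)}$. So the event $\mathcal E=\{m\ge e^{-\delta n}m_*\}$ holds w.h.p.

\emph{Step 2: the selected model.} Put $\rho=\max(\sigma,T)$. For fixed $\beta$, the entries of $r$ are independent, with densities bounded by $C/T$ by Proposition \ref{known}(iii). Hence $\E_0f_{\beta,\sigma}\le(C/\rho)^n$. Every nonrandom set $B$ therefore satisfies
\begin{equation}\label{anneal}
\PP\{(\beta,\sigma)\in B,\ \mathcal E\}\le m_*^{-1}\int_B(C/\rho)^n\,d\Pi .
\end{equation}
Using (\ref{mstar}) with $k=\lfloor n/\log p\rfloor$, we find that $\rho\le C_K\tau\le p^{L+1}$ w.h.p. For $B=\{|S|\ge l\}$, the right side of (\ref{anneal}) is at most $p^{(L+2)n}e^{-\phi l/2}$ by (\ref{size}). Thus $|S|\le C\delta n$ w.h.p.

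For each of the $O(\log p)$ values $R\in\{1,2,4,\ldots\}$ with $R\le2p^{L+1}$, define
\[
S_R=\{j:|\beta_j|>\eta R\},\qquad J_R=\{j:n\beta_{0j}^2>R^2\phi/32\}.
\]
The set $J_R$ is nonrandom. Under $\tilde\Pi_R$, the indices outside $J_R$ enter $S_R$ independently. By Lemma \ref{L1}, each does so with probability at most $2\varpi e^{\phi/64}\le e^{-\phi/2}/p$. If $R/2<\rho\le R$ and $\sigma\ge1/p$, then $\rho^{-n}\le C^n\tilde f_{\beta,R}$ and $\Pi_\sigma\le2\Pi_R$. Since $\tilde m(R)\le m_*$, inequality (\ref{anneal}) gives
\[
\PP\{R/2<\rho\le R,\ \sigma\ge1/p,\ |S_R\setminus J_R|\ge l,\ \mathcal E\}\le C^n\,\tilde\Pi_R(|S_R\setminus J_R|\ge l)\le C^ne^{-\phi l/2}.
\]
From now on, let $R$ be the value with $R/2<\rho\le R$. We have $S_R\subset S$. Each $j\in J_R\setminus S_R$ satisfies $h_j^2\ge R^2\phi/(128n)$, so there are at most $128n/\phi$ such indices. We conclude that, w.h.p., for a constant $C_2$,
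\begin{equation}\label{entropy}
|S_R\setminus J_R|\le C_2n/\phi,\qquad|J_R|\le C_2\delta n .
\end{equation}

\emph{Step 3: replacing $f$ by $\tilde f$.} Consider the subspaces spanned by $\{\theta(\beta'):\mathrm{supp}(\beta')\subset J_{R'}\cup J\}$, where $R'$ ranges over the dyadic values above with $|J_{R'}|\le C_2\delta n$, and $|J|\le C_2n/\phi$. They are nonrandom, have dimension at most $C\delta n$, and number at most $e^{C\delta n}$. By Proposition \ref{known}(i), w.h.p.\ $\|G\|\le p$ and
\begin{equation}\label{rip}
\big|\,\|Gx\|/\sqrt n-\|x\|\,\big|\le C\sqrt\delta\,\|x\|\quad\text{on all of these subspaces.}
\end{equation}
By (\ref{entropy}), $\theta(\beta_{S_R})$ lies in one of them, and $\|\beta-\beta_{S_R}\|\le p^{-7/2}R$. Hence $|\,\|r\|/\sqrt n-T|\le C\sqrt\delta\rho$. For small $\delta$, Lemma \ref{L2} now yields $\rho\le4\sigma$, and in particular $\|h\|\le4\sigma$. Then $\sigma>R/8$, so $\bar\beta_\sigma$ is supported in $J_R$, and (\ref{rip}) also applies to $\theta(\bar\beta_\sigma)-\theta(\beta_{S_R})$. We have shown that, w.h.p.,
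\begin{equation}\label{transfer}
\begin{gathered}
\sigma\ge1/p,\qquad f_{\beta,\sigma}\le e^{C\sqrt\delta\,n}\tilde f_{\beta,\sigma},\qquad\|\bar\beta_\sigma\|_0\le C_2\delta n,\\
\|X(\beta-\bar\beta_\sigma)\|\le\sqrt n\,\big(\tfrac32\|\beta-\bar\beta_\sigma\|+\sigma/p\big).
\end{gathered}
\end{equation}

\emph{Step 4: concentration.} Take $\alpha=\gamma^2/16$ and $\sigma_\pm=\sigma/\sqrt{1\pm\alpha}$. Fix $\sigma\ge1/p$ with $\|\bar\beta_\sigma\|_0\le C_2\delta n$. Multiplying the bounds of Lemma \ref{L3} for $z=\beta_{0j}/\sigma$, $j=1,\ldots,p$, gives
\[
\int\tilde f_{\beta,\sigma}\exp\Big(\frac{\alpha n\|\beta-\bar\beta_\sigma\|^2}{16\sigma^2}\Big)d\Pi_\sigma
\le e^{C\delta n}(1-\alpha^2)^{-n/4}\sqrt{\tilde m(\sigma_+)\tilde m(\sigma_-)}\le e^{C\delta n+\alpha^2n/2}\,m_* .
\]
When $\|\beta-\bar\beta_\sigma\|>\gamma\sigma$, the exponential factor in the integrand exceeds $e^{\alpha^2n}$. So, on $\mathcal E$, the set where both this inequality and (\ref{transfer}) hold has posterior mass at most $\exp\{(C\sqrt\delta-\alpha^2/2)n\}$. For small $\delta$ this is at most $e^{-\alpha^2n/4}$, which proves the third claim. The fourth follows from (\ref{transfer}).
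\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We apply Lemma \ref{L4} with $\gamma=1/(250\nu)$ and then leave out one column at a time, a device used in other settings in \cite{JM,SS}. Define
\[
r^j=\epsilon-X_{-j}h_{-j},\qquad \bar r^{\,j,k}=\epsilon-X_{-j}(\beta_0^{(k)}-\beta_0)_{-j},\qquad W_j=\frac{X_j^\top r^j}{\sigma\sqrt n}.
\]
Then $z_j=\beta_{0j}/\sigma+W_j\sqrt n/N_j$ in (\ref{cond}). Each $\bar r^{\,j,k}$ is independent of $X_j$. Hence the following event $\mathcal D$, which concerns only the data, holds w.h.p.:
\[
0.9n\le N_j\le1.1n\quad\text{and}\quad|X_j^\top\bar r^{\,j,k}|\le C\sqrt{\log p}\,\|\bar r^{\,j,k}\|\qquad\text{for all }j,k .
\]
Let $\mathcal G_j$ be the set of $(\beta_{-j},\sigma)$ such that
\[
\sigma\ge1/p,\qquad\|r^j\|\le9\sigma\sqrt n,\qquad\min_{0\le k\le p}\|r^j-\bar r^{\,j,k}\|\le4\gamma\sigma\sqrt n .
\]
This set depends only on $(\epsilon,X_{-j})$. We have $r^j=r+X_jh_j$ and $r^j-\bar r^{\,j,k}=-X_{-j}(\beta-\beta_0^{(k)})_{-j}$. Lemmas \ref{L2} and \ref{L4} therefore show that, w.h.p., $(\beta_{-j},\sigma)\in\mathcal G_j$ for all $j$ simultaneously.

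Fix $j$. We may assume that $\mathcal G_j$ has positive prior mass. Let $Q_j$ be the probability measure on $\mathcal G_j$ proportional to $\sigma^{-n}e^{-\|r^j\|^2/(2\sigma^2)}d\Pi$. It does not involve $X_j$. Integrating out $\beta_j$ shows that the posterior of $(\beta_{-j},\sigma)$, conditioned on $\mathcal G_j$, is proportional to $H\,dQ_j$, where
\[
H=e^{nW_j^2/(2N_j)}I(N_j,z_j).
\]
On $\mathcal D$ and $\mathcal G_j$ we have $|z_j|\le p^{L+2}$, so Lemma \ref{L1} gives $ap^{-C_0}\le H\le e^{W_j^2}$.

Let $k$ be the first index that attains the minimum in the definition of $\mathcal G_j$, and put $U=X_j^\top(r^j-\bar r^{\,j,k})/(\sigma\sqrt n)$. On $\mathcal D$ and $\mathcal G_j$ we have $|W_j-U|\le C\sqrt{\log p}$, and so $H\le p^Ce^{2U^2}$. With $(\epsilon,X_{-j},\beta_{-j},\sigma)$ held fixed, $U$ is a $4\nu\gamma$-sub-Gaussian function of $X_j$. Its exponential square moment satisfies $\E e^{U^2/(64\nu^2\gamma^2)}\le\sqrt2$, and $1/(64\nu^2\gamma^2)\ge802$. By Fubini's theorem,
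\begin{align*}
\PP\big(\mathcal D,\ \mathcal G_j,\ |U|>\sqrt\phi/20\big)&\le a^{-1}p^C\,\E_0\int e^{2U^2}1\{|U|>\sqrt\phi/20\}\,dQ_j\\
&\le\sqrt2\,a^{-1}p^Ce^{-2\phi}=\sqrt2\,ap^C .
\end{align*}
For large $K_0$ we may sum over $j$ and conclude that $\max_j|W_j|\le\sqrt\phi/10$ w.h.p. With $\mu=\sqrt{2\phi/n}=\lambda/\sigma$, this gives $|z_j-\beta_{0j}/\sigma|\le\mu/10$ for all $j$.

It remains to apply (\ref{cond}). Condition on data in $\mathcal D$ and on $(\beta_{-j},\sigma)\in\mathcal G_j$ with $|z_j-\beta_{0j}/\sigma|\le\mu/10$. By the second bound of Lemma \ref{L1}, the probability that $|\beta_j/\sigma-z_j|>3\mu/2$ is at most
\[
a^{-1}p^{C_0}e^{-0.9(9/4)\phi}\le ap^{C_0}.
\]
If in addition $|\beta_{0j}|\le\lambda/2$, then $|z_j|\le0.6\mu$ and $N_jz_j^2/2\le0.4\phi$. By the first bound of Lemma \ref{L1}, the probability that $j\in S$ is then at most $2\varpi e^{0.4\phi}\le2pa^{0.6}$. For large $K_0$ both probabilities are at most $p^{-3}$. Summing over $j$ and recalling that $\sigma\le C_K\tau$ proves (\ref{threshold}).

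Finally, if $|\beta_{0j}|>\lambda/2$, then $|h_j|\le2\lambda\le4|\beta_{0j}|$. Otherwise $j\notin S$, and $|h_j|\le|\beta_{0j}|+\eta\sigma$. Since $\lambda\le C_K\tau\sqrt{\log p/n}$, this proves (\ref{oracle}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
We hide one signal in a Gaussian background, as in the lower bounds of \cite{PW}. Let $J$ be uniform on $\{1,\ldots,\lfloor p/2\rfloor\}$. Set $\beta_{0J}=\mu$, where $\mu^2=(1+D^2/4)\log p/(4n)$, and set the other entries in this half to zero. Draw the remaining $\lceil p/2\rceil$ entries independently from $\mathcal N(0,D^2/p)$. Then $\beta_0\in\Theta(D)$ with probability tending to one.

Let $\tilde X$ consist of the last $\lceil p/2\rceil$ columns of $X$. By Proposition \ref{known}(i), applied to $\tilde X^\top$ and to the columns of $X$, we have $\tilde X\tilde X^\top\succeq(p/4)I_n$ and $\max_j\|X_j\|^2\le2n$ with probability tending to one. Given such an $X$ and given $J$,
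\[
y\sim\mathcal N(\mu X_J,\Gamma),\qquad\Gamma=I_n+D^2\tilde X\tilde X^\top/p\succeq(1+D^2/4)I_n .
\]
The Kullback--Leibler divergence of this law from $\mathcal N(0,\Gamma)$ is at most $(\log p)/4$. By Fano's inequality, every estimator of $J$ errs with probability at least $3/4-o(1)$. An estimator of $\beta_0$ with $\ell_\infty$ error below $\mu/2$ identifies $J$. Since $\mu/2\ge\frac18\sqrt{(1+D^2)\log p/n}$, the claim follows.
\end{proof}

\end{document}
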